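\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rand}{\mathcal{R}}

\title{The Exact Curvature Threshold for the\\ Submodular Maximum Coverage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{submodular maximum coverage problem} (SMCP): maximize a monotone submodular function $g$ subject to a monotone submodular budget $f(X)\le b$. For fixed curvatures $\kappa_g$ and $\kappa_f$, we prove that the best ratio achievable with polynomially many value queries is exactly
$(1-\kappa_g)(1-\kappa_f)+\kappa_g(1-e^{-(1-\kappa_f)})$.
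A randomized algorithm attains this ratio, and a deterministic algorithm comes arbitrarily close. Neither violates the budget. We also determine the best ratio when the budget may be exceeded by any given factor. As a consequence, the approximation threshold of submodular cover with submodular cost is
$\big(1+W(\frac{\kappa_g}{e(1-\kappa_g)})\big)/(1-\kappa_f)$, where $W$ is the Lambert function.
\end{abstract}

\section{Introduction}

In many selection tasks, such as sensor placement, data subset selection and the choice of fraud detection rules, both the benefit and the cost of a set have diminishing returns \cite{IB,DHY}. When the cost is modular, the approximability of such tasks is well understood. The best ratio is $1-1/e$ \cite{NW,Svi}, and it rises to $1-\kappa_g/e$, up to an arbitrarily small loss, when the objective has curvature $\kappa_g$ \cite{SVW,Yos}.

A submodular cost leads to the \emph{submodular maximum coverage problem} (SMCP). Iyer and Bilmes \cite{IB} introduced it and gave bi-criterion algorithms, which may exceed the budget. Du, Hua and Yang \cite{DHY} proposed a variational EM algorithm for finding feasible sets. Their main theorem states the ratio
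\begin{equation}\label{eq:old}
(1-\kappa_g)(1-2\Delta_f/b),
\end{equation}
where $\Delta_f$ is the largest cost of one element. One step of their proof needs the optimal set to satisfy a modular surrogate of the constraint. This holds when $f$ is modular, but for general $f$ both the step and the bound fail (Section~\ref{sec:em}). We show that small elements alone permit no constant ratio, and we identify the correct dependence on the curvature $\kappa_f$ of the cost.

All our results are expressed through one function,
\begin{equation}\label{eq:phi}
\varphi(\tau)=(1-\kappa_g)\,\tau+\kappa_g(1-e^{-\tau}),\qquad \rho(\tau)=\min\{1,\varphi(\tau)\}.
\end{equation}
The optimal ratio for SMCP is $\varphi(1-\kappa_f)$, whatever the value of $\Delta_f/b$. For modular $f$ it equals $1-\kappa_g/e$, which improves both factors of \eqref{eq:old}. More generally, if the output may cost $\sigma b$ with $\sigma\ge1$, the approximation threshold is $\rho(\sigma(1-\kappa_f))$. When both curvatures are below $1$, this reaches $1$ at a finite $\sigma$, and that $\sigma$ is the threshold of the dual covering problem. It improves the curvature bound of Wolsey's greedy algorithm \cite{Wol} even for modular costs.

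The main difficulty arises when $\tau=\sigma(1-\kappa_f)>1$. The first term of \eqref{eq:phi} then asks us to collect the modular part of the optimum more than once, although no element can be selected twice. We resolve this in two steps. We first select a prefix of the elements sorted by value per unit cost, chosen so that the rest of the optimum has enough substitutes. We then express the availability of these substitutes by packing constraints, which a greedy process can maintain.

\section{Problem Definition}

\subsection{Formulation}\label{sec:form}

Let $f,g:2^{[n]}\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=g(\emptyset)=0$. Write $f(X|Y)=f(X\cup Y)-f(Y)$ and $\Delta_f=\max_j f(j)$. For a vector $c$, write $c(X)=\sum_{j\in X}c_j$. Given $b>0$, SMCP is the problem
\[
\max_X\ g(X)\quad\text{s.t.}\quad f(X)\le b,
\]
and $\OPT$ denotes an optimal set. Given a target $Q$, the dual problem SCSC (\emph{submodular cost submodular cover}) is to minimize $f(X)$ subject to $g(X)\ge Q$. Both functions are given by value oracles. Statements about running time assume rational data.

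The function $g$ has \emph{curvature at most} $\kappa_g\in[0,1]$ \cite{CC} if
\[
g(j\,|\,[n]\setminus j)\ge(1-\kappa_g)\,g(j)\qquad\text{for all }j,
\]
and likewise for $f$ and $\kappa_f$. By submodularity, this property is preserved when we restrict the ground set or replace $g$ by $g(\cdot|Y)$. We regard $\kappa_g$, $\kappa_f$ and $\sigma$ as constants and put
\[
\theta=1-\kappa_f .
\]
The function $\varphi$ is concave, strictly increasing and $1$-Lipschitz on $[0,\infty)$, and $\varphi(0)=0$.

For the algorithms we make three assumptions without loss of generality. First, $\theta>0$, since otherwise the guarantees are trivial. Second, $\Delta_f\le b$, since costlier elements can be deleted. Third, $f(j)>0$ for all $j$. Indeed, the set $Z_0$ of elements of zero cost can be added to any solution for free, and a ratio $\alpha\le1$ for $g(\cdot|Z_0)$ gives the ratio $\alpha$ for $g$.

\subsection{Related Problems}

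Iyer and Bilmes \cite{IB} showed that bi-criterion guarantees transfer between SMCP and SCSC. Their modular surrogate gives the ratio $1-1/e$ with a budget factor of at most $1/\theta$. They also gave an ellipsoidal method and lower bounds, which match up to logarithmic factors. Those results cover curvatures that tend to $1$ with $n$, whereas we seek the exact constants for fixed curvatures. Padmanabhan et al.\ \cite{PZBP} gave guarantees with a data-dependent additive error. Srivastava and Teng \cite{ST} analyzed the greedy algorithm under a \emph{supermodular} cost in terms of curvature.

The closest results concern modular costs. Sviridenko, Vondr\'ak and Ward \cite{SVW} obtained $1-\kappa_g/e-\varepsilon$ under a matroid constraint and proved it tight under a cardinality constraint. Yoshida \cite{Yos} obtained the same ratio under a knapsack constraint with a randomized algorithm whose running time is exponential in $1/\varepsilon$. This is the case $\kappa_f=0$, $\sigma=1$ of our threshold. The case $\kappa_f=0$, $\kappa_g=1$ is the known trade-off $1-e^{-\sigma}$; see Feldman and Kuhnle \cite{FK}. For SCSC, Wolsey's analysis \cite{Wol}, applied to the singleton costs as in \cite{IB}, gives the factor $(1+\ln\frac1{1-\kappa_g})/\theta$. Other logarithmic bounds for the greedy algorithm appear in \cite{WDPW,CKT}.

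We use several known tools. Splitting off a modular part of $g$ and guessing its optimal value is due to \cite{SVW}. We use the measured continuous greedy algorithm \cite{FNS}, pipage rounding \cite{AS,CCPV}, partial enumeration \cite{Svi,KST}, and a greedy algorithm with multiplicative weights \cite{AG}. Our hard instances combine a hidden-set cost of the kind used in \cite{GHIM,SF,IJB,IB} with an objective of the kind used in \cite{NW,SVW}. We prove all these tools in the form needed. The new algorithmic ingredient is the prefix and completion argument of Section~\ref{sec:bounds}.

\section{Variational Bounds}\label{sec:bounds}

We bound $f$ by a modular function, and we describe the modular part of $g$ through a scalar variational parameter $\lambda$.

\subsection{Upper Bound for $f(X)$}

Fix $Y\subseteq[n]$ and let $c_j=f(j|Y)$ for $j\notin Y$. If $Y\subseteq Z$ and $j\notin Z$, then $c_j\ge f(j|Z)\ge\theta f(j)\ge\theta c_j$. Hence $c_j>0$, and adding the elements of $X$ one at a time gives the standard bounds
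\begin{equation}\label{eq:cost}
\theta\,c(X)\le f(X|Y)\le c(X)\qquad\text{for all }X\subseteq[n]\setminus Y .
\end{equation}
Thus we must compete with an optimum whose modular budget differs from ours.

This motivates the following auxiliary problem. A \emph{knapsack instance} consists of a set $V$ of at most $n$ elements, a normalized monotone submodular $g$ on $V$ with curvature at most $\kappa_g$, costs $c_j>0$, and numbers $B\ge0$ and $\tau>0$. We may spend about $\tau B$, and we compare with any $O\subseteq V$ such that $c(O)\le B$. We work with a knapsack instance until the end of Proposition~\ref{prop:det}.

\subsection{Lower Bound for $g(X)$}

Let $\ell_j=(1-\kappa_g)g(j)$ and $h(X)=g(X)-\ell(X)$. The function $h$ is submodular, and it is monotone by the curvature bound.

\begin{lemma}\label{lem:split}
For all $A,O\subseteq V$, the set $O'=O\setminus A$ satisfies
\[
g(A)+(1-e^{-\tau})\,h(O'|A)+\tau\,\ell(O')\ \ge\ \rho(\tau)\,g(O).
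\]
\end{lemma}

\begin{proof}
The left side equals $g(A)+(1-e^{-\tau})g(O'|A)+(\tau-1+e^{-\tau})\ell(O')$. We have $\tau-1+e^{-\tau}\ge0$, and submodularity gives $\ell(O')\ge(1-\kappa_g)g(O'|A)$. So the left side is at least
$g(A)+\varphi(\tau)g(O'|A)\ge\rho(\tau)g(A\cup O)\ge\rho(\tau)g(O)$.
\end{proof}

Call $d_j=\ell_j/c_j$ the \emph{density} of $j$. Fix an order of $V$ by nonincreasing density. A \emph{prefix} is an initial segment of this order, possibly empty. For $\lambda\ge0$, define nonnegative vectors $p_\lambda$ and $w_\lambda$ by
\[
p_\lambda(j)=\max\{\ell_j-\lambda c_j,0\},\qquad w_\lambda(j)=\max\{\lambda c_j-\ell_j,0\}.
\]
Then $\ell=\lambda c+p_\lambda-w_\lambda$. Suppose that $U\subseteq V$ and that $y,z\in[0,1]^U$ satisfy $z_j=1$ whenever $d_j>\lambda$, and $z_j=y_j$ whenever $d_j<\lambda$. We call such a $z$ a \emph{$\lambda$-completion} of $y$. It satisfies $p_\lambda\cdot z=p_\lambda(U)$ and $w_\lambda\cdot z=w_\lambda\cdot y$, so
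\begin{equation}\label{eq:complete}
\ell\cdot z=\lambda\,(c\cdot z)+p_\lambda(U)-w_\lambda\cdot y .
\end{equation}
An upper bound on $w_\lambda\cdot y$ therefore gives a lower bound on the modular value after completion.

\subsection{Variational Approximation for SMCP}

For a prefix $A$, we always write $U=V\setminus A$ for the remaining elements and $C=\tau B-c(A)$ for the remaining budget.

\begin{lemma}[\textbf{Good Prefix}]\label{lem:prefix}
If $c(O)\le B$, there is a prefix $A$ such that $O'=O\setminus A$ satisfies
\begin{align}
\tau\,c(O')&\le C,\label{eq:pre1}\\
\tau\,w_\lambda(O')&\le\lambda C+p_\lambda(U)-\tau\,\ell(O')\qquad\text{for all }\lambda\ge0.\label{eq:pre2}
\end{align}
\end{lemma}

\begin{proof}
Choose a prefix $A$ that minimizes $c(A)-\tau c(O\cap A)$. Comparison with the empty prefix gives $c(A)\le\tau c(O\cap A)$. Hence $\tau c(O')\le\tau B-c(A)$, which is \eqref{eq:pre1}.

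For $t\ge0$, let $U_t=\{j\in U:d_j>t\}$. The set $A\cup U_t$ is also a prefix, so minimality gives $\tau c(O'\cap U_t)\le c(U_t)$. Since $p_\lambda(j)=c_j\max\{d_j-\lambda,0\}$, we obtain
\[
\tau\,p_\lambda(O')=\int_\lambda^\infty\tau\,c(O'\cap U_t)\,dt\le\int_\lambda^\infty c(U_t)\,dt=p_\lambda(U).
\]
Substituting this and \eqref{eq:pre1} into $\tau w_\lambda(O')=\lambda\tau c(O')+\tau p_\lambda(O')-\tau\ell(O')$ proves \eqref{eq:pre2}.
\end{proof}

For a prefix $A$ and a number $L\ge0$, let $K(A,L)$ be the polytope of all $x\in[0,1]^U$ such that
\begin{equation}\label{eq:K}
\tau\,c\cdot x\le C,\qquad
\tau\,w_\lambda\cdot x\le\lambda C+p_\lambda(U)-\tau L\quad\text{for }\lambda\in\{0\}\cup\{d_j:j\in U\}.
\end{equation}
There are at most $n+2$ such inequalities, and their coefficients are nonnegative. If $A$ is the prefix of Lemma~\ref{lem:prefix} and $L\le\ell(O')$, then $\one_{O'}\in K(A,L)$.

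\section{Variational Optimization}

Both algorithms try every prefix $A$. For each one they run a greedy step on $h(\cdot|A)$ and then a completion step for $\ell$.

\subsection{Randomized Algorithm}

Let $\Rand(y)$ be the random set that contains each $j$ independently with probability $y_j$. Let $M=\max_{j\in V}g(j)$, with $M=0$ if $V$ is empty.

\medskip\noindent\textbf{Algorithm 1} (accuracy $\varepsilon\in(0,1]$). If $M=0$, return $(\emptyset,\emptyset)$. Otherwise put $N=\lceil(8n/\varepsilon)^2+4\tau n^2/\varepsilon\rceil$ and $\eta=\tau/N$. Run the following steps for every prefix $A$ and every multiple $L\in[0,\ell(V)]$ of $\varepsilon M/(2\tau)$ such that $K(A,L)\neq\emptyset$.
\begin{enumerate}
\item \emph{Greedy step.} Start from $y=0\in[0,1]^U$ and repeat the following $N$ times. Estimate each $a_j=\E\,h(j\,|\,A\cup\Rand(y))$ by the mean $\widehat a_j$ of $N$ fresh samples. Find a vertex $v$ of $K(A,L)$ that maximizes $\widehat a\cdot v$. Replace each $y_j$ by $y_j+\eta v_j(1-y_j)$.
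\item \emph{Completion step.} Start from $z=y$. Raise the coordinates continuously to $1$, one after another in the density order, until $c\cdot z=C$ or $z=\one_U$.
\item \emph{Rounding step.} While $z$ has two fractional coordinates $i$ and $j$, take the maximal segment in $[0,1]^U$ through $z$ with direction $\one_i/c_i-\one_j/c_j$. Move $z$ to a random endpoint, chosen so that the mean displacement is zero. At the end, let $X=A\cup\{j:z_j=1\}$ and $J=\{j:0<z_j<1\}$.
\end{enumerate}
Return the pair $(X,J)$ with the largest value of $g(X\cup J)$.

\subsection{Deterministic Algorithm}

When all costs are small, a constant number of values of $\lambda$ suffices. The greedy step can then be replaced by the following discrete procedure, which is analyzed in the Appendix.

\begin{proposition}\label{prop:mwu}
Fix $\tau>0$, $\gamma\in(0,1)$ and an integer $m\ge1$. There are a constant $\delta\in(0,\gamma]$ and a deterministic polynomial-time procedure with the following property. Given a normalized monotone submodular $u$ on $U$ and vectors $v_0,\dots,v_m\in[0,\delta]^U$, it outputs a list of subsets of $U$. For every $O'\subseteq U$ with $\max_i v_i(O')\le1$, some set $S$ on the list satisfies
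\[
u(S)\ge(1-e^{-\tau})\,u(O'),\qquad v_i(S)\le\tau\,v_i(O')+\gamma\quad(0\le i\le m).
\]
\end{proposition}

Given $\varepsilon\in(0,1)$, put $\gamma=\varepsilon/3$ and $m=\lceil\tau/\gamma\rceil+1$. Let $\delta(\tau,\varepsilon)$ be the resulting constant $\delta$.

\medskip\noindent\textbf{Algorithm 2} (requires $c_j\le\delta(\tau,\varepsilon)B$ for all $j\in V$). If $c(V)\le(\tau+\varepsilon)B$, return $V$. Otherwise rescale the costs so that $B=1$, and run the following steps for every prefix $A$ with $C\ge0$.
\begin{enumerate}
\item \emph{Blocks.} Cut consecutive blocks, each of cost in $[\gamma,2\gamma]$, from the front of $U$ until their total cost is at least $C+\gamma$. Let $D_i$ be the union of the first $i$ blocks, and let $\lambda_i$ be the density of its last element.
\item \emph{Greedy step.} Apply Proposition~\ref{prop:mwu} to $u=h(\cdot|A)$, $v_0=c$ and $v_i=w_{\lambda_i}/\lambda_i$. Take $v_i=0$ if $\lambda_i=0$ or if there is no $i$-th block.
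\item \emph{Completion step.} For each listed $S$ with $c(S)\le C+\gamma$, take the least $i\ge1$ with $c(S\cup D_i)\ge C+\gamma$. Record the candidate $A\cup S\cup D_i$.
\end{enumerate}
Return the candidate with the largest value of $g$.

\medskip
The blocks exist because $c(U)>C+3\gamma$ and every cost is at most $\gamma$. There are at most $m$ of them because $C\le\tau$. Proposition~\ref{prop:mwu} applies because $0\le v_i\le c$ coordinatewise.

\section{Theoretical Analysis}

We first analyze the two algorithms on knapsack instances. We then return to SMCP and prove matching upper and lower bounds.

\begin{proposition}[\textbf{Randomized Guarantee}]\label{prop:rand}
Algorithm 1 runs in time polynomial in the input size, $\tau$ and $1/\varepsilon$. Its output always satisfies $c(X)\le\tau B$ and $|J|\le1$. For every $O$ with $c(O)\le B$,
\[
\E\,g(X\cup J)\ge\rho(\tau)\,g(O)-\varepsilon M .
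\]
\end{proposition}

\begin{proof}
Assume $M>0$. There are at most $(n+1)(2\tau n/\varepsilon+1)$ trials, which gives the running time. In each trial the greedy step ends with $y\le\tau\bar v$, where $\bar v\in K(A,L)$ is the average of the chosen vertices. Therefore
\begin{equation}\label{eq:y}
c\cdot y\le C,\qquad w_\lambda\cdot y\le\lambda C+p_\lambda(U)-\tau L
\end{equation}
for every $\lambda$ in \eqref{eq:K}. Completion keeps $c\cdot z\le C$. Each rounding move preserves $c\cdot z$ and makes another coordinate integral. So $c(X)\le\tau B$ and $|J|\le1$.

Now consider the trial in which $A$ is the prefix of Lemma~\ref{lem:prefix} and $L\le\ell(O')\le L+\varepsilon M/(2\tau)$. Here $\one_{O'}\in K(A,L)$. Let $H(y)=\E\,h(\Rand(y)|A)$.

\emph{Greedy step.} Let one iteration change $y$ to $y'$. Then $\Rand(y')$ is distributed as the union of independent sets $\Rand(y)$ and $\Rand(\eta v)$. The second set equals $\{j\}$ with probability at least $\eta v_j(1-n\eta)$. Since $h$ is monotone and $0\le a_j\le M$,
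\[
H(y')-H(y)\ge\eta(1-n\eta)\,a\cdot v\ge\eta\,a\cdot v-\eta^2n^2M .
\]
The choice of $v$ gives $a\cdot v\ge a(O')-2\|\widehat a-a\|_1$. Submodularity and monotonicity give $a(O')\ge h(O'|A)-H(y)$. Each sample lies in $[0,M]$, so $\E\|\widehat a-a\|_1\le nM/\sqrt N$. Let $r_i$ be the expectation of $h(O'|A)-H(y)$ after $i$ iterations. These bounds and the choice of $N$ give
\[
r_{i+1}\le(1-\eta)r_i+\eta M\big(2n/\sqrt N+\eta n^2\big)\le(1-\eta)r_i+\eta\,\varepsilon M/2 .
\]
Since $(1-\eta)^N\le e^{-\tau}$, the final $y$ satisfies
\begin{equation}\label{eq:H}
\E\,H(y)\ge(1-e^{-\tau})\,h(O'|A)-\varepsilon M/2 .
\end{equation}

\emph{Completion step.} If $z=\one_U$, put $\lambda=0$. Otherwise $c\cdot z=C$, and we put $\lambda=d_j$ for the first $j$ with $z_j<1$. In both cases $z$ is a $\lambda$-completion of $y$, and $\lambda(c\cdot z)=\lambda C$. By \eqref{eq:complete} and \eqref{eq:y},
\begin{equation}\label{eq:L}
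\ell\cdot z\ge\tau L\ge\tau\,\ell(O')-\varepsilon M/2 .
\end{equation}
Let $G(z)=\E\,g(A\cup\Rand(z))=g(A)+H(z)+\ell\cdot z$. We have $H(z)\ge H(y)$. So \eqref{eq:H}, \eqref{eq:L} and Lemma~\ref{lem:split} give $\E\,G(z)\ge\rho(\tau)g(O)-\varepsilon M$.

\emph{Rounding step.} The function $G$ is multilinear, and its mixed second derivatives are nonpositive by submodularity. Hence it is convex along $\one_i/c_i-\one_j/c_j$, and no rounding move decreases its expectation. At the end, $g(X\cup J)\ge G(z)$ by monotonicity. The returned pair is at least as good as the pair from this trial.
\end{proof}

The deterministic algorithm has no error term in the value. This is what allows us to meet a covering constraint exactly.

\begin{proposition}[\textbf{Deterministic Guarantee}]\label{prop:det}
Fix $\tau>0$ and $\varepsilon\in(0,1)$, and suppose that $c_j\le\delta(\tau,\varepsilon)B$ for all $j\in V$. Algorithm 2 runs in polynomial time. Its output satisfies $c(X)\le(\tau+\varepsilon)B$, and $g(X)\ge\rho(\tau)g(O)$ for every $O$ with $c(O)\le B$.
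\end{proposition}

\begin{proof}
The running time follows from Proposition~\ref{prop:mwu}. If $c(V)\le(\tau+\varepsilon)B$, the claim is clear. Otherwise let $B=1$ and $D_0=\emptyset$. Every candidate has $c(S\cup D_{i-1})\le C+\gamma$. So its cost is at most $c(A)+C+3\gamma=\tau+\varepsilon$.

Take $A$ from Lemma~\ref{lem:prefix}; it has $C\ge0$ by \eqref{eq:pre1}. Since $v_i(O')\le c(O')\le1$, Proposition~\ref{prop:mwu} supplies a listed set $S$ for $O'$. It satisfies $c(S)\le\tau c(O')+\gamma\le C+\gamma$, so it yields a candidate $A\cup Z$ with $Z=S\cup D_i$.

Put $\lambda=\lambda_i$. Then $w_\lambda(S)\le\tau w_\lambda(O')+\lambda\gamma$; this also holds for $\lambda=0$, because $w_0=0$. The vector $\one_Z$ is a $\lambda$-completion of $\one_S$. By \eqref{eq:complete} and \eqref{eq:pre2},
\[
\ell(Z)\ge\lambda(C+\gamma)+p_\lambda(U)-\tau\,w_\lambda(O')-\lambda\gamma\ge\tau\,\ell(O').
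\]
Moreover, $h(Z|A)\ge h(S|A)\ge(1-e^{-\tau})h(O'|A)$. Since $g(A\cup Z)=g(A)+h(Z|A)+\ell(Z)$, Lemma~\ref{lem:split} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{Approximate Optimality}]\label{thm:main}
Fix $\kappa_g,\kappa_f\in[0,1]$ and $\sigma\ge1$, and let $\theta=1-\kappa_f$. For SMCP with curvatures at most $\kappa_g$ and $\kappa_f$, each of the following guarantees is achieved by an algorithm whose output always satisfies $f(X)\le\sigma b$.
\begin{enumerate}
\item[(a)] If $\alpha=\varphi(\sigma\theta)<1$, a randomized polynomial-time algorithm with $n^{O(1/(1-\alpha))}$ queries achieves
\[
\E\,g(X)\ge\varphi(\sigma\theta)\,g(\OPT).
\]
\item[(b)] For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm achieves
\[
g(X)\ge\min\{1,\ \varphi(\sigma\theta)-\varepsilon\}\,g(\OPT).
\]
\item[(c)] If $\Delta_f\le b$, a randomized algorithm with running time polynomial in the input size and $1/\varepsilon$ achieves
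\[
\E\,g(X)\ge\big(\rho\big(\theta(\sigma-\Delta_f/b)\big)-\varepsilon\big)\,g(\OPT).
\]
\end{enumerate}
\end{theorem}

For $\sigma=1$ the output is feasible, and (a) applies unless $\kappa_g=\kappa_f=0$. For $\sigma=1$ and modular $f$, concavity shows that the ratio in (c) is at least $(1-\kappa_g/e)(1-\Delta_f/b)-\varepsilon$, which may be compared directly with \eqref{eq:old}.

\begin{proof}
We make the assumptions of Section~\ref{sec:form} and take $\varepsilon<1$. Order $\OPT$ so that each element has the largest marginal gain in $g$, among the remaining elements of $\OPT$, given its predecessors. If $|\OPT|>k$, let $Y_k$ consist of the first $k$ elements. By submodularity,
\begin{equation}\label{eq:top}
g(j|Y_k)\le g(Y_k)/k\qquad\text{for all }j\in\OPT\setminus Y_k .
\end{equation}
Given a set $Y$, we form knapsack instances with objective $g(\cdot|Y)$ and costs $c_j=f(j|Y)$. If $Y\subseteq\OPT$, then \eqref{eq:cost} gives
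\begin{equation}\label{eq:res}
c(\OPT\setminus Y)\le(b-f(Y))/\theta .
\end{equation}

\emph{Part (a).} Let $k=\lceil2/(1-\alpha)\rceil$. Every feasible set of size at most $k$ is a candidate. In addition, for every feasible $Y$ of size $k$, run Algorithm 1 with accuracy $1$ and
\[
V=\{j\notin Y:g(j|Y)\le g(Y)/k\},\qquad B=(b-f(Y))/\theta,\qquad\tau=\sigma\theta .
\]
If it returns $(X,J)$, add the candidate $Y\cup X$. By \eqref{eq:cost}, this set costs at most $f(Y)+\sigma(b-f(Y))\le\sigma b$. Output the best candidate.

If $|\OPT|\le k$, then $\OPT$ is a candidate. Otherwise take $Y=Y_k$. By \eqref{eq:top} and \eqref{eq:res}, Proposition~\ref{prop:rand} applies to $O=\OPT\setminus Y$, with $M\le g(Y)/k$. Discarding $J$ loses at most $M$. Thus
\[
\E\,g(Y\cup X)\ge g(Y)+\alpha\,g(O|Y)-\frac2k\,g(Y)\ge\alpha\,g(\OPT).
\]

\emph{Part (b).} We may assume $\varepsilon<\sigma\theta$, since otherwise the empty set suffices. Let $\tau=\sigma\theta-\varepsilon/2$ and $\delta=\delta(\tau,\varepsilon/2)$. Note that $\varphi(\tau)\ge\varphi(\sigma\theta)-\varepsilon/2$. Put $k=\lceil\sigma/(\delta(\sigma-1))\rceil$ if $\sigma>1$, and $k=\lceil2/(\delta\varepsilon)\rceil$ if $\sigma=1$. For every feasible $Y$ with $|Y|\le k$, run Algorithm 2 with accuracy $\varepsilon/2$ and
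\[
B=\frac{\sigma b-f(Y)}{\sigma\theta},\qquad V=\{j\notin Y:c_j\le\delta B\}.
\]
Output the best of the resulting sets $Y\cup X$. Each costs at most $f(Y)+\sigma\theta B=\sigma b$. If $Y\subseteq\OPT$, then $c(\OPT\setminus Y)\le B$ by \eqref{eq:res}. Proposition~\ref{prop:det} and $\rho(\tau)\le1$ then give
\begin{equation}\label{eq:detval}
g(Y\cup X)\ge\rho(\tau)\,g\big(Y\cup(\OPT\cap V)\big).
\end{equation}

Suppose $\sigma>1$. Then $B\ge B_0:=(\sigma-1)b/(\sigma\theta)$ for every feasible $Y$. Take $Y=\{j\in\OPT:f(j)>\delta B_0\}$. Since $\sum_{j\in\OPT}f(j)\le b/\theta$, we have $|Y|\le k$. Also $\OPT\setminus Y\subseteq V$, because $c_j\le f(j)$. So \eqref{eq:detval} gives the ratio $\rho(\tau)$, which suffices.

Suppose $\sigma=1$. If $|\OPT|\le k$, take $Y=\OPT$. Otherwise take $Y=Y_k$. Then $0<c(\OPT\setminus Y)\le B$, so at most $1/\delta$ elements of $\OPT\setminus Y$ lie outside $V$. By \eqref{eq:top}, removing them loses at most $g(Y)/(k\delta)\le\varepsilon g(\OPT)/2$. Here $\rho(\tau)=\varphi(\tau)$, because $\tau\le1$. So \eqref{eq:detval} gives the ratio $\varphi(\tau)(1-\varepsilon/2)\ge\varphi(\theta)-\varepsilon$.

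\emph{Part (c).} Take $Y=\emptyset$, $V=[n]$, $B=b/\theta$ and $\tau=\theta(\sigma-\Delta_f/b)$. If $\tau=0$, output $\emptyset$. Otherwise run Algorithm 1 and output $X\cup J$. This set costs at most $\tau B+\Delta_f=\sigma b$. Every singleton is feasible, so $M\le g(\OPT)$, and Proposition~\ref{prop:rand} gives the claim.
\end{proof}

Next we show that $\varphi$ cannot be improved anywhere. The construction hides the saving in cost and the gain in value in the same random set.

\begin{theorem}[\textbf{Matching Lower Bound}]\label{thm:hard}
Fix $\kappa_g,\kappa_f\in[0,1]$, $\sigma\ge1$ and $\varepsilon>0$. There is $\zeta>0$ such that, for infinitely many $n$, there are numbers $b,Q>0$ and a distribution over pairs $(f,g)$ on $[n]$ with the following properties. Every pair has curvatures exactly $\kappa_f$ and $\kappa_g$, and satisfies $\Delta_f/b=O(1/n)$ and $g(\OPT)\ge Q$. Any randomized algorithm that makes at most $2^{\zeta n}-1$ queries outputs a set $X$ with
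\[
f(X)\le\sigma b\qquad\text{and}\qquad g(X)\ge(\varphi(\sigma\theta)+\varepsilon)\,Q
\]
with probability at most $2^{-\zeta n}$.
\end{theorem}

\begin{proof}
Choose an integer $r\ge2$ so large that $t=\sigma(\theta+\kappa_f/r)$ satisfies
\begin{equation}\label{eq:r}
\frac{\varphi(t)}{1-1/r}<\varphi(\sigma\theta)+\varepsilon .
\end{equation}
Fix an integer $T>\max\{\sigma,\ln r\}$. For a large integer $\beta$, put
\[
k=r\beta,\qquad m=Tk,\qquad n=6rm,\qquad q=1-1/k .
\]
Let $R$ be a uniformly random $k$-element subset of $[n]$. Define
\begin{gather*}
\nu(X)=|X\setminus R|+\min\{|X\cap R|,\beta\},\qquad a(X)=\max\{|X\cap R|-\beta,0\},\\
u(X)=k-(k-a(X))\,q^{\nu(X)},\\
f(X)=\theta|X|+\kappa_f\min\{\nu(X),m\},\qquad
g(X)=(1-\kappa_g)|X|+\kappa_g\min\{u(X),k-\beta\}.
\end{gather*}

\emph{Validity.} The function $\nu$ is monotone and submodular. For $j\notin X$, direct computation gives
\[
u(j|X)=q^{\nu(X)}\quad\text{if }j\in R,\qquad
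u(j|X)=(1-a(X)/k)\,q^{\nu(X)}\quad\text{if }j\notin R .
\]
Both expressions are nonnegative and nonincreasing in $X$. Truncation preserves monotone submodularity, so $f$ and $g$ are normalized, monotone and submodular. Also $f(j)=g(j)=1$ for all $j$.

If $\nu(X)\ge m$, then $u(X)\ge k-ke^{-T}\ge k-\beta$, so both truncations are active. This applies to every set $[n]\setminus j$, because $n-k-1\ge m$. Hence the curvatures are exactly $\kappa_f$ and $\kappa_g$. Since $u(R)=k-\beta q^\beta\ge k-\beta$, we may set
\[
b=f(R)=\theta k+\kappa_f\beta,\qquad Q=g(R)=k-\kappa_g\beta .
\]
These numbers do not depend on $R$. Moreover, $g(\OPT)\ge Q$ and $\Delta_f/b\le1/\beta$.

\emph{Indistinguishability.} Define $f_0$ and $g_0$ by the same formulas, with $|X|$ in place of $\nu(X)$ and $0$ in place of $a(X)$. For a set $X$, let $X^\circ$ consist of its $\min\{|X|,m\}$ smallest elements. If $|X^\circ\cap R|\le\beta$, then $f(X)=f_0(X)$ and $g(X)=g_0(X)$. For $|X|\le m$ this is immediate. For $|X|>m$ it holds because $\nu(X)\ge\nu(X^\circ)=m$, so that all truncations are active. For a fixed $X$,
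\[
\Pr\big[|X^\circ\cap R|>\beta\big]\le\binom m\beta\Big(\frac kn\Big)^\beta\le\Big(\frac{emk}{\beta n}\Big)^\beta=\Big(\frac e6\Big)^\beta\le2^{-\beta}.
\]
Let $\zeta=1/(12r^2T)$, so that $\zeta n=\beta/2$. Fix the random bits of the algorithm and run it on $(f_0,g_0)$. Its queries and its output do not depend on $R$. By a union bound, with probability at least $1-2^{-\beta/2}$ the pairs $(f,g)$ and $(f_0,g_0)$ agree on all these sets. In that event the run on $(f,g)$ is identical.

\emph{Value of the output.} In that event, suppose the output satisfies $f(X)\le\sigma b$. We have $f(X)=f_0(X)\ge\min\{|X|,m\}$ and $m>\sigma k\ge\sigma b$. Hence $|X|\le\sigma b=tk$, and
\[
\frac{g(X)}Q=\frac{g_0(X)}Q\le\frac{(1-\kappa_g)t+\kappa_g(1-q^{tk})}{1-1/r}.
\]
As $\beta\to\infty$, the right side tends to the left side of \eqref{eq:r}. This proves the theorem for all large $\beta$.
\end{proof}

In these instances $g(X)\le n=O(Q)$ for every $X$, so the bound also applies to ratios in expectation. We can also give $\Delta_f/b$ any prescribed value in $(0,1]$ by adding one element with zero value and a suitable additive cost. Thus no polynomial-query guarantee for SMCP that depends only on $\kappa_g$, $\kappa_f$ and $\Delta_f/b$ exceeds $\varphi(1-\kappa_f)$. In particular, for $\kappa_f=1$ no positive constant ratio is possible, even when $g$ is modular. Finally, no guarantee exceeds $1$ for any $\sigma$, since $[n]$ itself may be feasible.

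\begin{corollary}[\textbf{Covering Threshold}]\label{cor:cover}
Fix $\kappa_g,\kappa_f\in[0,1)$. Let $W$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$, and put
\[
\sigma^*=\frac1{1-\kappa_f}\left(1+W\Big(\frac{\kappa_g}{e(1-\kappa_g)}\Big)\right).
\]
For every fixed $\sigma>\sigma^*$, SCSC has a deterministic polynomial-time $\sigma$-approximation that fully satisfies $g(X)\ge Q$. For $1\le\sigma<\sigma^*$, a $\sigma$-approximation with constant success probability requires $2^{\Omega(n)}$ queries.
\end{corollary}

\begin{proof}
The equation $\varphi(\tau)=1$ is equivalent to $(\tau-1)e^{\tau-1}=\kappa_g/(e(1-\kappa_g))$. Hence $\varphi(\sigma^*\theta)=1$.

Let $\sigma^*<\sigma'<\sigma$. Since $\varphi(\sigma'\theta)>1$, Theorem~\ref{thm:main}(b) finds, for any budget $b$, a set with $f(X)\le\sigma'b$ and $g(X)\ge g(\OPT)$. Let $b^*$ be the optimal cost of the SCSC instance. If $b^*=0$, the elements of zero cost already reach the target, which we check first. Otherwise $f(j)\le b^*\le nf(j)$, where $j$ is the costliest element of an optimal cover. Try all budgets $b=(\sigma/\sigma')^if(j)$ with $f(j)>0$ and $0\le i\le\lceil\log_{\sigma/\sigma'}n\rceil$. One of them lies in $[b^*,b^*\sigma/\sigma']$, and it yields $g(X)\ge Q$ and $f(X)\le\sigma b^*$. Return the cheapest set found that reaches the target.

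If $\sigma<\sigma^*$, apply Theorem~\ref{thm:hard} with $\varepsilon=1-\varphi(\sigma\theta)>0$. On its instances, a $\sigma$-approximation for the target $Q$ would output a set with $f(X)\le\sigma b$ and $g(X)\ge Q$.
\end{proof}

\section{Examples}

\subsection{Performance of the EM Algorithm}\label{sec:em}

Let the ground set be the disjoint union of $P$ and $P'$, where $|P|=4$ and $|P'|=s\ge11$. Let $b=4$ and
\[
g(X)=2|X\cap P|+|X\cap P'|,\qquad f(X)=|X\cap P|+\min\{1,|X\cap P'|\}.
\]
Here $\kappa_g=0$ and $\Delta_f=1$, so \eqref{eq:old} equals $1/2$.

The M step of \cite{DHY} sorts the elements by gain per marginal cost and takes the longest prefix whose marginal costs sum to at most $b$. These marginal costs are taken with respect to subsets of the current solution. If that solution lies in $P$, they all equal $1$, and the step returns $P$. Started from $\emptyset$, the algorithm therefore stays at value $8$. However, $P'$ together with three elements of $P$ is feasible and has value $s+6>16$. The ratio tends to $0$ as $s$ grows.

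\subsection{The Cost of Attaining the Exact Ratio}

The exponent in Theorem~\ref{thm:main}(a) has the right order in the worst case. Let $\sigma=1$, $g(X)=|X|$ and $0<\kappa_f\le1/4$, so that $1-\alpha=\kappa_f$. Put $k=\lfloor1/(2\kappa_f)\rfloor$. For a uniformly random $k$-element set $R$, let
\[
f(X)=\theta|X|+\kappa_f\min\big\{|X\setminus R|+\min\{|X\cap R|,k-1\},\ k\big\},\qquad b=k-\kappa_f .
\]
This function has curvature at most $\kappa_f$. It equals $\theta|X|+\kappa_f\min\{|X|,k\}$ except at $X=R$, and $R$ is the only feasible set with at least $k$ elements. An algorithm with expected value at least $\theta k$ must therefore output $R$ with probability at least $1-k\kappa_f\ge1/2$. This requires at least $\frac12\binom nk-1=n^{\Omega(1/(1-\alpha))}$ queries.

\subsection{Comparison with the Greedy Cover}

Since $W(x)\le\ln(1+x)$, the threshold $\sigma^*$ is strictly below the greedy bound $(1+\ln\frac1{1-\kappa_g})/\theta$ for all $0<\kappa_g<1$. The table shows both for a modular cost. For a submodular cost, both rows are divided by $\theta$.
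\begin{center}
\begin{tabular}{lccc}
\hline
$\kappa_g$ & $0.5$ & $0.9$ & $0.99$\\
\hline
Greedy bound \cite{Wol} & $1.69$ & $3.30$ & $5.61$\\
Threshold of Corollary~\ref{cor:cover} & $1.28$ & $2.10$ & $3.63$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

For fixed curvatures and any budget factor $\sigma\ge1$, the approximation threshold of SMCP in the value oracle model is $\min\{1,\varphi(\sigma(1-\kappa_f))\}$. At $\sigma=1$ this replaces \eqref{eq:old} by a ratio that holds for every monotone submodular cost and cannot be improved. The point at which the curve reaches $1$ is the threshold of SCSC. We leave open whether SCSC can be approximated with the factor exactly $\sigma^*$, and whether Theorem~\ref{thm:main}(a) can be derandomized without loss.

\appendix
\section{Proof of Proposition \ref{prop:mwu}}

The procedure follows the multiplicative weights method of \cite{AG}. Put $\xi=\gamma/(\tau+2)$ and $\eta=2\ln(m+1)/\xi$. Choose a constant $s\in(0,1]$ so small that
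\[
\eta s\le1\qquad\text{and}\qquad(1+\eta s)(\tau+s)\le\tau+\xi/2,
\]
and let $\delta=s\xi$.

The procedure tries every vector $(\beta_0,\dots,\beta_m)$ of multiples of $\xi$ in $(0,2]$. There are constantly many. For each one it sets $a_i=v_i/\beta_i\in[0,s]^U$ and starts from $S=\emptyset$. The \emph{price} of an element $j$ at the current set $S$ is
\[
\pi_j=\sum_{i=0}^m\frac{\omega_i(S)}{\Omega(S)}\,a_i(j),\qquad
\omega_i(S)=\prod_{e\in S}\big(1+\eta a_i(e)\big),\qquad\Omega(S)=\sum_{i=0}^m\omega_i(S).
\]
While the total price paid is below $\tau$ and some element has positive marginal gain, the procedure takes such an element $j$ minimizing $\pi_j/u(j|S)$, pays $\pi_j$, and adds $j$ to $S$. It then puts the final $S$ on the list. To keep the arithmetic rational, $\eta$ may be rounded up to an integer before $s$ is chosen.

Consider a trial with $v_i(O')\le\beta_i\le v_i(O')+\xi$ for all $i$. Then $a_i(O')\le1$, so $\pi(O')\le1$ at every step. The chosen element $j$ satisfies $\pi_j\,u(o|S)\le\pi_o\,u(j|S)$ for every $o\in U$. Summing over $o\in O'$ and using submodularity and monotonicity gives
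\[
\pi_j\big(u(O')-u(S)\big)\le u(j|S).
\]
Thus $u(O')-u(S\cup j)\le(1-\pi_j)(u(O')-u(S))$, where $0\le\pi_j\le s\le1$. If the total price reaches $\tau$, it follows that $u(O')-u(S)\le e^{-\tau}u(O')$. Otherwise no element has positive marginal gain at the end, and $u(S)=u(U)\ge u(O')$. This proves the bound on the value.

For the weights, adding $j$ multiplies $\Omega$ by exactly $1+\eta\pi_j$. The total price is at most $\tau+s$, so at the end $\Omega(S)\le(m+1)e^{\eta(\tau+s)}$. On the other hand, $\ln(1+x)\ge x/(1+x)$ gives $\ln\omega_i(S)\ge\eta\,a_i(S)/(1+\eta s)$. Therefore
\[
a_i(S)\le(1+\eta s)(\tau+s)+(1+\eta s)\frac{\ln(m+1)}{\eta}.
\]
As $s\to0$, the right side tends to at most $\tau+\xi/2$. We take the constant $s$, and with it $\delta=s\xi$, small enough that the right side is at most $\tau+\xi$. Since $\beta_i\le2$, we conclude that
\[
v_i(S)\le\beta_i(\tau+\xi)\le\tau\,v_i(O')+(\tau+2)\xi=\tau\,v_i(O')+\gamma .\qquad\qed
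\]

\end{document}
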